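# Approximate and Reverse Inheritance Properties of Hankel Tensors: Sharp Logarithmic Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive semi-definiteness passes from a Hankel tensor of even order $m$ to the Hankel tensor of order $\ell$ with the same generating vector when $m$ divides $\ell$. We determine how much of this property survives for the other even orders $\ell$, the lower ones included. If the generating vector has length $N+1$, then the minimal H-eigenvalue of the tensor of order $\ell$ is at least $-C(\log N)^{-\ell}$ times its maximal H-eigenvalue. This rate is attained whenever $m$ does not divide $\ell$. We then show that inheritance from Hankel matrices can be reversed asymptotically. For each fixed even order $m\ge4$, the largest relative distance from an $n$-dimensional positive semi-definite Hankel tensor to the strong Hankel tensors is of exact order $(\log n)^{-2}$. This holds both entrywise and in the spectral norm of the associated Hankel matrix. The dependence of the constants on the order is left as a conjecture.

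## 1 Introduction

Hankel matrices and tensors connect sums of exponentials, moment problems and nonnegative polynomials. A useful feature of this structure is that one vector generates tensors of several orders, so that a question about one of them can sometimes be settled by looking at another.

Let ${\bf h}=[h_0,\dots,h_N]^\top$ be a real vector. For an even divisor $m$ of $N$, let $\mathcal H_m$ be the *Hankel tensor* of order $m$ and dimension $n=N/m+1$ with entries $h_{i_1+\dots+i_m}$, $0\le i_k<n$. It is *positive semi-definite* if
$$\mathcal H_m{\bf x}^m:=\sum h_{i_1+\dots+i_m}x_{i_1}\cdots x_{i_m}\ge0\quad\text{for all }{\bf x}\in\mathbb R^n .$$
The matrix $H=\mathcal H_2$ is its *associated Hankel matrix*, and $\mathcal H_m$ is *strong* if $H$ is positive semi-definite. The extremal H-eigenvalues $\lambda_{\min}(\mathcal H_m)$ and $\lambda_{\max}(\mathcal H_m)$ are the minimum and the maximum of $\mathcal H_m{\bf x}^m/\|{\bf x}\|_m^m$ [9, Theorem 5].

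Qi [10] proved that strong Hankel tensors of even order are positive semi-definite. Ding, Qi and Wei [2] extended this to their first inheritance property: if $\mathcal H_m$ is positive semi-definite and $m\mid\ell$, then so is $\mathcal H_\ell$. They also bounded the H-eigenvalues of $\mathcal H_\ell$ by those of $\mathcal H_m$ in that case. In the opposite direction, positive semi-definite Hankel tensors need not be strong [10, 13]. We ask how badly inheritance can fail. *How far from being strong can a positive semi-definite Hankel tensor be, and what does it pass on to an order which is not a multiple of its own?*

Two partial converses are known. Chen, Li and Qi [1] obtained one for tensors whose Vandermonde rank is less than the dimension. Ghasemi, Marshall and Wagner [5, Corollary 3.5] proved a result which implies that a bounded infinite sequence is a moment sequence if its Hankel tensors of one even order are positive semi-definite in all dimensions. By compactness, this shows that a leading block of $H$ of *fixed* size is almost positive semi-definite when $n$ is large. It gives no rate, and it does not control the whole matrix $H$, which grows with $n$.

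Our first result is an *approximate inheritance property*. For any two even orders $m$ and $\ell$, if $\mathcal H_m$ is positive semi-definite, then
$$\lambda_{\min}(\mathcal H_\ell)\ge-\frac{C}{(\log N)^{\ell}}\,\lambda_{\max}(\mathcal H_\ell),$$
where $C$ depends only on $m$ and $\ell$. The rate is optimal whenever $m\nmid\ell$. In particular, the negative eigenvalues of the associated Hankel matrix are smaller than its largest eigenvalue by a factor of order $\log^2N$.

Our second result is a *reverse inheritance property*. For a fixed even $m\ge4$, let $\delta_m(n)$ be the largest entrywise distance from a positive semi-definite Hankel tensor of order $m$ and dimension $n$, with entries in $[-1,1]$, to the strong Hankel tensors. Then
$$\frac{c}{\log^2n}\le\delta_m(n)\le\frac{C}{\log^2n}$$
for large $n$, and the same is true for the spectral norm of $H$. As far as we know, even the limit $\delta_m(n)\to0$ is new.

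The proof inverts a positive kernel, an idea used for sums of powers by Reznick [11] and for sums of squares by Fang and Fawzi [3]. Here the degree cannot be raised, and the kernel has to be approximated with respect to the weight $1/(1+t^N)$. Near $t=\pm1$ this resembles approximation with the weight $e^{-|x|}$, whose rate is known to be logarithmic [4, 8].

Section 2 proves a comparison theorem. Sections 3 and 4 derive the two inheritance properties from it. Section 5 gives examples which attain all the rates, and Section 6 states a conjecture.

## 2 A Comparison Theorem for Hankel Tensors

Throughout, $m$ and $\ell$ are even positive integers, $N=md$, $n=d+1$ and $\imath=\sqrt{-1}$. The letters $C,c$ denote positive constants depending only on the fixed parameters, never on $N$ or ${\bf h}$. We write $a\asymp b$ for $cb\le a\le Cb$. The integer $N$ is assumed to be large in terms of the fixed parameters.

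### 2.1 An A Priori Bound

Define a linear functional on the complex polynomials of degree at most $N$ by $L(t^j)=h_j$. With $f_{\bf x}(t)=\sum x_it^i$, the convolution formula of [2] reads
$$\mathcal H_m{\bf x}^m=L(f_{\bf x}^m).$$
Thus $\mathcal H_m$ is positive semi-definite exactly when $L(f^m)\ge0$ for all real $f$ of degree at most $d$.

Write $F^*(z)=\overline{F(\bar z)}$. We use the Butterworth polynomials
$$E_k(z)=\prod_{j=1}^k(z-\bar z_j),\qquad z_j=e^{\imath\pi(2j-1)/(2k)},$$
for which $E_kE_k^*=1+z^{2k}$ and $\operatorname{Im}z_j\ge1/k$. Put
$$Z(t)=(1+t^{2d})^{m/2}.$$

A polynomial which is small on the real line may have huge coefficients. The first lemma shows that $L$ is nevertheless small on it.

**Lemma 2.1.** *If $\mathcal H_m$ is positive semi-definite, then $L(Z)\ge0$, and every real polynomial $P$ of degree at most $N$ satisfies*
$$|L(P)|\le CN\,L(Z)\,\sup_{\mathbb R}|P|/Z .$$

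*Proof.* Suppose that $F_iF_i^*=1+t^{2d}$ for $i=1,\dots,m$. The trigonometric polynomial
$$T(\gamma)=L\Big(\Big(\sum_{i=1}^m\big(e^{\imath\gamma_i}F_i+e^{-\imath\gamma_i}F_i^*\big)\Big)^m\Big)$$
is nonnegative. Its mean is $L(Z)$ times a positive integer not exceeding $(2m)^m$. Its coefficient at $e^{\imath(\gamma_1+\dots+\gamma_m)}$ is $m!\,L(F_1\cdots F_m)$. Hence $L(Z)\ge0$ and $|L(F_1\cdots F_m)|\le CL(Z)$.

Let $\zeta_1,\dots,\zeta_N$ list the zeros of $(E_d^*)^m$ with multiplicity, and put
$$Q_j=\prod_{i\le j}(t-\zeta_i)\prod_{j<i\le N}(t-\bar\zeta_i),\qquad 0\le j\le N .$$
Each $Q_j$ is a product $F_1\cdots F_m$ as above, so $|L(Q_j)|\le CL(Z)$.

Set $\zeta_{N+1}=\imath$ and $y_j=\operatorname{Im}\zeta_j\ge1/d$. Consider the Malmquist–Takenaka functions
$$e_j(t)=\frac{2\imath y_j}{t-\bar\zeta_j}\prod_{i<j}\frac{t-\zeta_i}{t-\bar\zeta_i},\qquad1\le j\le N+1 .$$
They are orthogonal in $L^2(\mathbb R)$, because for $i<j$ the function $e_je_i^*$ is $O(t^{-2})$ and has no pole in the upper half-plane. Also $\|e_j\|_2^2=4\pi y_j$. Direct calculation gives $(t+\imath)Q_0e_{N+1}=2\imath Q_N$ and
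$$(t+\imath)Q_0e_j=2\imath y_jQ_{j-1}+(\bar\zeta_j+\imath)(Q_{j-1}-Q_j),\qquad j\le N .$$
So these $N+1$ polynomials form a basis in degree at most $N$, and $|L|\le CL(Z)$ on each of them.

Write $P=\sum a_j(t+\imath)Q_0e_j$. Since $|Q_0|=Z$ on $\mathbb R$,
$$4\pi\sum y_j|a_j|^2=\int_{\mathbb R}\frac{P^2}{Z^2}\,\frac{dt}{1+t^2}\le\pi\big(\sup|P|/Z\big)^2 .$$
The Cauchy–Schwarz inequality gives $\sum|a_j|\le N\sup|P|/Z$, and the lemma follows. ∎

### 2.2 Weighted Polynomial Approximation

We substitute $t=\tan\alpha$. For a polynomial $f$ regarded as having degree at most $k$, write $\hat f(\alpha)=\cos^k\!\alpha\,f(\tan\alpha)$. The value of $k$ will be clear from the context. Put
$$U(\alpha)=\max\{|\cos\alpha|,|\sin\alpha|\},\qquad\sigma(\alpha)=\min\{|\tan\alpha|,|\cot\alpha|\}.$$
For $\alpha=a+\imath b$, the numbers $2|\cos\alpha|^2$ and $2|\sin\alpha|^2$ equal $\cosh2b\pm\cos2a$. Hence, with absolute constants,
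$$U(\alpha)\asymp1,\qquad1-\sigma(\alpha)\asymp|\cos2a|\qquad(|b|\le1).\tag{2.1}$$

Fix a parameter $Y\ge1$, to be chosen in Section 2.3. Constants may depend on $Y$, except for those named $c_0,C_0,C_1$. The symbol $o(1)$ refers to $N\to\infty$ with $Y$ fixed.

The following change of variable magnifies the neighborhoods of $t=\pm1$. Put
$$\eta=N^{-1/3},\qquad\tau=YN^{-2/3},\qquad\chi(\theta)=\int_0^\theta\frac{\eta\,du}{\sin^22u+\eta^2\cos^22u}.$$
Then $\tan2\theta=\eta\tan2\chi(\theta)$ and $\chi(\theta+\pi)=\chi(\theta)+\pi$. For real $\theta$,
$$\omega(\theta):=\tau\chi'(\theta)=Y\big(N^{-1}\sin^22\chi(\theta)+N^{-1/3}\cos^22\chi(\theta)\big)\ge Y/N .\tag{2.2}$$

The two factors $\sin2u\pm\imath\eta\cos2u$ of the denominator have modulus at least $\eta$ on $\mathbb R$, and $\tau/\eta\to0$. Therefore $\chi'(\theta+\imath y)=\chi'(\theta)(1+o(1))$ uniformly for real $\theta$ and $|y|<2\tau$. In particular $\operatorname{Re}\chi'>0$ on this strip, so $\chi$ is univalent there, and
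$$\chi(\theta+\imath y)=\chi(\theta)+\imath\,\frac y\tau\,\omega(\theta)(1+o(1)).\tag{2.3}$$
Let $\Omega$ be the image under $\chi$ of the closed strip $|\operatorname{Im}\theta|\le\tau$. On that strip put
$$\Delta(\theta)=1-\sigma(\chi(\theta))+1/N .$$
For real $\theta$ we have $\omega(\theta)\le C\Delta(\theta)$. So (2.1) and (2.3) give
$$\Delta(\theta+\imath y)\asymp\Delta(\theta)\qquad(|y|\le\tau).\tag{2.4}$$

**Lemma 2.2.** *There is a $\pi$-periodic function $w$, holomorphic near $\Omega$ and positive on $\mathbb R$, such that $|w|\asymp U^d$ on $\Omega$.*

*Proof.* Let $k=\lfloor N/(16Y)\rfloor$ and $V(\alpha)=\cos^{2k}\alpha+\sin^{2k}\alpha$. Then $|V|/U^{2k}=|1+\xi^{2k}|$, where $\xi\in\{\tan\alpha,\cot\alpha\}$ has modulus $\sigma(\alpha)$. We claim that this quotient lies in $[1/2,2]$ on $\Omega$.

This is clear if $\sigma(\alpha)^{2k}\le1/2$. Otherwise $1-\sigma(\alpha)=O(1/N)$. By (2.1)–(2.4), $\alpha$ is then within $o(1)$ of $\frac\pi4+\frac\pi2\mathbb Z$, and $|\operatorname{Im}\alpha|\le2Y/N$. Near these points the logarithmic derivatives of $\tan$ and $\cot$ have modulus at most $3$. Hence $|\arg\xi^{2k}|\le12kY/N\le3/4$, which proves the claim.

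Since $\Omega$ is simply connected and $d/k$ is bounded, we may take $w=V^{d/(2k)}$. ∎

**Lemma 2.3.** *There is $c_0>0$, depending only on $m$, with the following property. Let $\Phi$ be holomorphic near $\Omega$ and real on $\mathbb R$, with $\Phi(\alpha+\pi)=(-1)^d\Phi(\alpha)$ and $|\Phi|\le MU^d$ on $\Omega$. Then some real polynomial $f$ of degree at most $d$, depending linearly on finitely many values of $\Phi$, satisfies*
$$|\Phi-\hat f|\le CMN^{1-c_0Y}U^d\quad\text{on }\mathbb R .$$

*Proof.* Let $E=E_n$ and $R=E+E^*$. We first estimate $\hat E$ at a point $\beta=\chi(\theta+\imath\tau)$ of the upper boundary of $\Omega$.

Let $\xi$ be whichever of $\tan\beta$ and $\overline{\cot\beta}$ lies in the closed unit disc. The zeros of $E$ are unimodular, so $|\hat E(\beta)|=U(\beta)^n|E(\xi)|$. With $\beta=a+\imath b$,
$$\operatorname{Im}\xi=\frac{\sinh2b}{\cosh2b+|\cos2a|}\ge\frac b2\ge\frac{\omega(\theta)}4 .$$
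Let $r$ be the distance from $\xi$ to $\{-1,1\}$. Since $\log|E(t)|\ge n\log^+|t|$ on $\mathbb R$, the Poisson formula gives
$$\log|E(\xi)|\ge\frac{n\operatorname{Im}\xi}{\pi}\int_0^1\frac{u/2}{(u+r)^2}\,du\ge c\,n\,\omega(\theta)\log(2+1/r),$$
with an absolute constant $c$.

If $|\cos2\chi(\theta)|\le N^{-1/4}$, then $r\le N^{-1/5}$ and $\omega(\theta)\ge Y/N$. Otherwise $\omega(\theta)\ge YN^{-5/6}$ by (2.2). In both cases $|E(\xi)|\ge N^{c_0Y}$ for a suitable $c_0=c_0(m)$. Since $|\hat E\,\widehat{E^*}|\le2U^{2n}$, we obtain
$$|\hat R|\ge\tfrac12N^{c_0Y}U^n$$
on the upper boundary of $\Omega$. By symmetry this also holds on the lower boundary.

The quotient $E^*/E$ is a Blaschke product of degree $n$ which equals $1$ at infinity. Thus $R$ has $n$ simple real zeros, and $\hat R$ has $n$ simple zeros $\beta_j$ modulo $\pi$, all real. The interpolant
$$\hat f(\alpha)=\sum_j\frac{\Phi(\beta_j)\hat R(\alpha)}{\hat R'(\beta_j)\sin(\alpha-\beta_j)}$$
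comes from a real polynomial of degree at most $d$. For real $\alpha$, the residue theorem gives Hermite's formula
$$\Phi(\alpha)-\hat f(\alpha)=\frac{\hat R(\alpha)}{2\pi\imath}\int_\Gamma\frac{\Phi(\beta)\,d\beta}{\hat R(\beta)\sin(\beta-\alpha)} .$$
Here $\Gamma$ consists of one period of each boundary curve of $\Omega$; the integrand is $\pi$-periodic. The length of $\Gamma$ is bounded, $|\sin(\beta-\alpha)|\ge1/(2N)$ on $\Gamma$, and $|\hat R(\alpha)|\le CU(\alpha)^d$. The estimate follows. ∎

### 2.3 The Comparison Theorem

Let $A\ge1$. We call a nonzero even polynomial $q$ with nonnegative coefficients *$A$-regular* if $q(t)=t^Nq(1/t)$ and
$$q(s)\le A\left(\frac{1-s'+1/N}{1-s+1/N}\right)^{A}q(s')\qquad(0\le s'\le s\le1).\tag{2.5}$$
For instance, $1+t^N$ is $2$-regular. Convex combinations of $A$-regular polynomials are $A$-regular.

**Theorem 2.4.** *Fix $m,\ell,A$, and let $N$ be large. Suppose that $\mathcal H_m$ is positive semi-definite and that $q$ is $A$-regular. Let $p$ be a real polynomial with $|p(z)|\le q(|z|)$ for all $z\in\mathbb C$. Assume that either*

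*(i) $\ell=2$ and $p\ge0$ on $\mathbb R$, or*

*(ii) $\ell\mid N$ and $p=f^\ell$ for a real polynomial $f$.*

*Then $L(p)\ge-C(\log N)^{-\ell}L(q)$.*

*Proof.* Normalize $q(1)=1$. We shall add a small multiple of $q$ to $p$ and approximate the result by a positive combination of $m$th powers. The error will be small enough for Lemma 2.1 to absorb it.

*Step 1: a slowly varying majorant.* Put $\rho(\theta)=q(\sigma(\chi(\theta)))\le1$ and $\tau_0=N^{-2/3}$. For real $\theta$ we have
$$|\cos2\chi(\theta)|=\frac{\eta|\cos2\theta|}{(\sin^22\theta+\eta^2\cos^22\theta)^{1/2}}.$$
Treating $|\cos2\theta|\le1/2$ and $|\cos2\theta|>1/2$ separately, we get from (2.1), with absolute constants,
$$\Delta(\theta)\asymp\eta\,\frac{|\cos2\theta|+\tau_0}{|\sin2\theta|+\eta}.$$
The numerator and denominator of this fraction are $2$-Lipschitz and at least $\tau_0$. Hence (2.5) and the monotonicity of $q$ on $[0,1]$ give
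$$\rho(\theta+u)\le C_0(1+|u|/\tau_0)^{2A}\rho(\theta)\qquad(\theta,u\in\mathbb R).\tag{2.6}$$

Let $P$ be any real polynomial with $|P(z)|\le Cq(|z|)$. Define the $\pi$-periodic function
$$\psi_P=(\hat P/w^m)\circ\chi .$$
The symmetry of $q$ gives $|\cos\alpha|^Nq(|\tan\alpha|)=U(\alpha)^Nq(\sigma(\alpha))$. So Lemma 2.2 shows that $|\psi_P|\le C\rho$ on the strip, and that $\psi_q\asymp\rho$ on $\mathbb R$. By (2.4)–(2.6), $|\psi_P|\le C\rho(\theta)$ on the disc of radius $\tau$ about a real point $\theta$. Cauchy's estimate now yields
$$|\psi_P^{(j)}|\le C\,j!\,\tau^{-j}\rho\quad\text{on }\mathbb R,\tag{2.7}$$
with $C$ independent of $j$.

*Step 2: a kernel which is an $m$th power.* Fix an odd integer $\nu\ge2A+\ell+2$. Let $B>0$ be a constant chosen below. Let $K$ be the least integer with $K\tau\ge B\log N$ and $K-1\equiv d\pmod 2$. Put $\Lambda=K\tau=B\log N+o(1)$. For large $N$ we have $1/\tau_0\le K\le N$.

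Consider the Jackson-type kernel $g^m$, where
$$g(u)=\gamma\Big(\frac{\sin Ku}{\sin u}\Big)^{\nu},\qquad\gamma>0,\qquad\int_{-\pi/2}^{\pi/2}g^m=1 .$$
Then $g(u+\pi)=(-1)^dg(u)$ and $|g(u)|\le g(0)e^{\nu K|\operatorname{Im}u|}$. Moreover
$$g(u)^m\le CK(1+K|u|)^{-\nu m}\qquad(|u|\le\pi/2),\tag{2.8}$$
with a constant depending only on $\nu m$. On $\pi$-periodic functions define
$$S\psi(\theta)=\int_{-\pi/2}^{\pi/2}g(u)^m\psi(\theta-u)\,du,\qquad\|\psi\|_\rho=\sup_{\mathbb R}|\psi|/\rho .$$
Since $g$ is even, Taylor's formula, (2.6) and (2.8) give $S\rho\le C\rho$ and
$$\|(I-S)\psi\|_\rho\le C_1K^{-2}\|\psi''\|_\rho .$$
The constant $C_1$ depends on neither $B$ nor $Y$. We can therefore choose, in this order,
$$B=e\sqrt{C_1}\,(A+4),\qquad Y=\max\{1,(\nu B+A+6)/c_0\}.$$

*Step 3: approximate inversion.* The operator $S$ commutes with differentiation. Hence (2.7) gives
$$\|(I-S)^j\psi_P\|_\rho\le C\,(2j)!\,(C_1/\Lambda^2)^j .\tag{2.9}$$
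Let $J=\lfloor\Lambda/(2e\sqrt{C_1})\rfloor$. For $j<J$, the right-hand side of (2.9) is multiplied by at most $e^{-2}$ when $j$ increases by one. Put
$$\phi_P=\sum_{j<J}(I-S)^j\psi_P .$$
Since $\psi_P-S\phi_P=(I-S)^J\psi_P$, we obtain
$$\|\psi_P-S\phi_P\|_\rho\le CN^{-A-4},\qquad\|\phi_P-\psi_P\|_\rho\le C\Lambda^{-2}.\tag{2.10}$$
In particular $\|\phi_P\|_\rho\le C$ and $\phi_q\ge c\rho$. We claim that
$$\phi_p\ge-C\Lambda^{-\ell}\rho .\tag{2.11}$$
In case (i) this follows from (2.10).

In case (ii) we have $\psi_p=v^\ell$ with $v=(\hat f/w^{m/\ell})\circ\chi$, which is real on $\mathbb R$. As in (2.7), $|v'|\le C\tau^{-1}\rho^{1/\ell}$. Together with (2.6), this gives
$$|v(\theta-u)-v(\theta)|^\ell\le C\Lambda^{-\ell}(1+K|u|)^{2A+\ell}\rho(\theta).$$
We apply the inequality $|(a+b)^\ell-a^\ell|\le\varepsilon a^\ell+C_\varepsilon b^\ell$ with $\varepsilon=3^{-\ell}$, and integrate using (2.8). The result is
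$$|(I-S)\psi_p|\le\varepsilon\psi_p+C\Lambda^{-\ell}\rho .$$
In particular $S\psi_p\le2\psi_p+C\Lambda^{-\ell}\rho$. Since $S$ preserves positivity, induction gives
$$|(I-S)^j\psi_p|\le3^{j-1}\varepsilon\psi_p+C\Lambda^{-\ell}\rho\qquad(1\le j<\ell/2).$$
These terms total at most $\psi_p+C\Lambda^{-\ell}\rho$. By (2.9), the terms with $\ell/2\le j<J$ total at most $C\Lambda^{-\ell}\rho$. This proves (2.11).

*Step 4: return to polynomials.* By (2.5), $q(0)\ge cN^{-A}$. Hence $|Z(z)|\le CN^Aq(|z|)$, and so $N^{-A-2}|\phi_Z|\le CN^{-2}\rho$. Now take
$$P=p+C_*(\log N)^{-\ell}q-N^{-A-2}Z .$$
If the constant $C_*$ is large enough, then (2.11) and $\phi_q\ge c\rho$ give $0\le\phi_P\le C$.

For real $a$, put $\Phi_a(\alpha)=w(\alpha)\,g(\chi^{-1}(\alpha)-a)$. By (2.10),
$$\Big|\hat P-\int_0^\pi\phi_P(a)\,\Phi_a^m\,da\Big|\le CN^{-A-4}U^N\quad\text{on }\mathbb R .$$
On $\Omega$ we have $|\Phi_a|\le Cg(0)N^{\nu B}U^d$. Lemma 2.3 and the choice of $Y$ give real polynomials $f_a$ of degree at most $d$, continuous in $a$, with
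$$|\Phi_a-\hat f_a|\le Cg(0)N^{-A-5}U^d\quad\text{on }\mathbb R .$$
On $\mathbb R$ we also have $|\Phi_a|\le Cg(0)U^d$, and $g(0)^m\le CN$. Therefore $|\Phi_a^m-\hat f_a^m|\le CN^{-A-4}U^N$ there.

Consequently, the polynomial $P_1=\int_0^\pi\phi_P(a)f_a^m\,da$ satisfies
$$|P-P_1|\le CN^{-A-4}Z\quad\text{on }\mathbb R .$$
Since $L(P_1)\ge0$, Lemma 2.1 gives $L(P)\ge-CN^{-A-3}L(Z)$. Finally, for large $N$,
$$L(p)+C_*(\log N)^{-\ell}L(q)=L(P)+N^{-A-2}L(Z)\ge0 .\qquad∎$$

## 3 The Approximate Inheritance Property of Hankel Tensors

To apply Theorem 2.4 to H-eigenvalues, we need a regular majorant of $f_{\bf x}^\ell$ whose cost is controlled by $\|{\bf x}\|_\ell$. The Hilbert matrix provides one.

**Lemma 3.1.** *Let $N=\ell D$ with $D\ge2$, and let ${\bf x}\in\mathbb R^{D+1}$ satisfy $\|{\bf x}\|_\ell=1$. There is ${\bf y}\in\mathbb R^{D+1}$ with $\|{\bf y}\|_\ell\le C$ such that*
$$q(t)=2^\ell\big(f_{\bf y}(t)^\ell+f_{\bf y}(-t)^\ell\big)$$
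*is $(2\cdot4^\ell)$-regular and $|f_{\bf x}(z)|^\ell\le q(|z|)$ on $\mathbb C$.*

*Proof.* Write $i'=\min\{i,D-i\}$ and put
$$y_j=\sum_{i=0}^D\frac{|x_i|}{1+i'+j'},\qquad G=f_{\bf y}.$$
The matrix $(1/(1+i+j))_{i,j\ge0}$ is bounded on the space of $\ell$th-power summable sequences, by Hilbert's inequality [6, Chapter IX]. Hence $\|{\bf y}\|_\ell\le C$. Also $G(t)=t^DG(1/t)$.

For $0\le s\le1$,
$$G(s)\ge\sum_i|x_i|\sum_{j\le i'}\frac{s^j}{1+i'+j}\ge\frac12\sum_i|x_i|s^{i'} .$$
Since $i'\le i\le D-i'$, this inequality and the symmetry of $G$ give $|f_{\bf x}(z)|\le2G(|z|)$ for all $z$. This proves the majorization.

The polynomial $q$ is even, has nonnegative coefficients, and satisfies $q(t)=t^Nq(1/t)$. It remains to check (2.5). On $[0,1]$ we have $G_0\le G\le2G_0$, where $G_0(s)=\sum_{j\le D/2}y_js^j$. The coefficients of $G_0$ decrease, so $G_0$ is a nonnegative combination of the sums $1+s+\dots+s^{k-1}$ with $k\le N$. Each of these satisfies
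$$\frac1{1-s+1/k}\le1+s+\dots+s^{k-1}\le\frac2{1-s+1/k}.$$
Therefore
$$G(s)\le4\,\frac{1-s'+1/N}{1-s+1/N}\,G(s')\qquad(0\le s'\le s\le1).$$
Since $(2G)^\ell\le q\le2(2G)^\ell$ on $[0,1]$, condition (2.5) follows. ∎

**Theorem 3.2.** *Let $m$ and $\ell$ be even, and let $N$ be a sufficiently large common multiple of them. If $\mathcal H_m$ is positive semi-definite, then the Hankel tensor $\mathcal H_\ell$ with the same generating vector satisfies*
$$\lambda_{\min}(\mathcal H_\ell)\ge-\frac{C}{(\log N)^\ell}\,\lambda_{\max}(\mathcal H_\ell),$$
*where $C$ depends only on $m$ and $\ell$.*

*Proof.* Note that $\lambda_{\max}(\mathcal H_\ell)\ge h_0\ge0$. Given ${\bf x}$ with $\|{\bf x}\|_\ell=1$, take ${\bf y}$ and $q$ from Lemma 3.1. Then
$$L(q)\le2^{\ell+1}\|{\bf y}\|_\ell^\ell\,\lambda_{\max}(\mathcal H_\ell)\le C\lambda_{\max}(\mathcal H_\ell).$$
Now apply Theorem 2.4(ii) to $p=f_{\bf x}^\ell$. ∎

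## 4 The Reverse Inheritance Property of Hankel Tensors

For $\ell=2$, Theorem 3.2 places $H$ close to a positive semi-definite matrix. That matrix can be chosen to be Hankel, and the approximation can also be made entrywise.

**Theorem 4.1.** *Let $m$ be even and let $n$ be sufficiently large. Let $\|\cdot\|$ denote either the largest absolute entry of a Hankel tensor or the spectral norm of its associated Hankel matrix. For every positive semi-definite Hankel tensor $\mathcal H$ of order $m$ and dimension $n$, there is a strong Hankel tensor $\mathcal H'$ of the same order and dimension with*
$$\|\mathcal H-\mathcal H'\|\le\frac{C}{\log^2n}\,\|\mathcal H\|,$$
*where $C$ depends only on $m$.*

*Proof.* The generating vectors of strong Hankel tensors form a closed convex cone, which contains $[1,t,\dots,t^N]^\top$ for every real $t$. So the elements of the dual cone are polynomials which are nonnegative on $\mathbb R$. By duality, the distance from ${\bf h}$ to the cone equals $-L(p)$ for some such polynomial $p$ in the unit ball of the dual norm.

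For the entrywise norm, the absolute values of the coefficients of $p$ sum to at most $1$. Thus $|p(z)|\le q(|z|)$ with $q=1+t^N$, and $L(q)\le2\|\mathcal H\|$.

For the spectral norm, the dual unit ball is the convex hull of the polynomials $\pm f_{\bf x}^2$ with $\|{\bf x}\|_2=1$. Apply Lemma 3.1 with $\ell=2$ to each term of $p$, and take the corresponding convex combination of the majorants. This gives a $32$-regular $q$ with $|p(z)|\le q(|z|)$ and $L(q)\le C\|\mathcal H\|$.

In both cases Theorem 2.4(i) completes the proof. ∎

Strong Hankel tensors have augmented Vandermonde decompositions with positive coefficients [2]. Thus every positive semi-definite Hankel form is a sum of $m$th powers of linear forms, up to a relative error $O(\log^{-2}n)$ in the tensor entries.

The comparison theorem also has a formulation for polynomials. Let $\|p\|_1$ be the sum of the absolute values of the coefficients of $p$.

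**Corollary 4.2.** *Let $N$ be a sufficiently large multiple of $m$, and let $p\ge0$ on $\mathbb R$ have degree at most $N$. Then*
$$p+\frac{C\|p\|_1}{\log^2N}\,(1+t^N)$$
*is a sum of $m$th powers of real polynomials of degree at most $N/m$.*

*Proof.* These sums form a closed convex cone [12, Theorem 3.6]. Its dual cone consists of the functionals $L$ with $\mathcal H_m$ positive semi-definite. By Theorem 2.4(i), every such $L$ is nonnegative on the displayed polynomial. ∎

Suppose only that $p\ge0$ on $[-1,1]$, and let $\varepsilon>0$. Then $p+\varepsilon(1+t^N)\ge0$ on $\mathbb R$ for large even $N$. So $p+2\varepsilon(1+t^N)$ is a sum of $m$th powers for all large multiples $N$ of $m$. In one variable, this extends the perturbation theorem of Lasserre and Netzer [7] from squares to higher powers, a point raised in [5, Remark 3.6(v)].

## 5 Extremal Examples

We perturb a moment sequence by derivatives of a point mass at $t=1$. Suppose that $m\nmid\ell$ and $N=md=\ell D$. Put
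$$J=\lfloor\ell/m\rfloor,\qquad M=d\log d,\qquad d\mu(t)=\frac{M\,dt}{Z(t)\,\big(1+M^2(t-1)^2\big)^{m\ell/2}} .$$
For constants $a_0,\dots,a_J$, define
$$h_j=\int_{\mathbb R}t^j\,d\mu+\sum_{i=0}^Ja_i\binom j{mi}M^{-mi}-5\binom j\ell M^{-\ell},\qquad0\le j\le N .\tag{5.1}$$
For example, when $m=4$ and $\ell=2$ this is $h_j=\int t^j\,d\mu+a_0-5\binom j2M^{-2}$.

**Theorem 5.1.** *The constants $a_i$ can be chosen, depending only on $m$ and $\ell$, so that the following holds for all large $N$. The vector (5.1) satisfies $\|{\bf h}\|_\infty\le C$, the tensor $\mathcal H_m$ is positive semi-definite, and there is ${\bf x}\in\mathbb R^{D+1}$ with*
$$\|{\bf x}\|_1=2,\qquad\|{\bf x}\|_\ell^\ell\le CN^{1-\ell},\qquad\mathcal H_\ell{\bf x}^\ell\le-c(\log N)^{-\ell}.$$

*Proof.* Since $|t|^j\le Z(t)$ and $N\le M$, we have $\|{\bf h}\|_\infty\le\pi+\sum|a_i|+5$.

Let $f$ be a real polynomial of degree at most $d$. Write
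$$F(y)=f(1+y/M)=\sum b_jy^j,\qquad I=\Big(\int f^m\,d\mu\Big)^{1/m}.$$
We first prove that $|b_j|\le CI$. The rational function
$$u(y)=\frac{F(y)}{E_d(1+y/M)\,(1-\imath y)^\ell}$$
is bounded and holomorphic in the upper half-plane, and $\int_{\mathbb R}|u|^m=I^m$. The Poisson formula and Jensen's inequality give $|u(y)|\le I(\operatorname{Im}y)^{-1/m}$.

The zeros of $E_d$ satisfy $|1-\bar z_j|\ge(2j-1)/d$. Hence, for $|y|=1$,
$$|E_d(1+y/M)|\le\sqrt2\,\exp\Big(\frac dM\sum_{j=1}^d\frac1{2j-1}\Big)\le C .$$
As $F$ has real coefficients, $|F(y)|\le CI\,|\operatorname{Im}y|^{-1/m}$ on the whole unit circle. This bound is integrable, so Cauchy's formula gives $|b_j|\le CI$.

Let ${\bf b}=(b_0,\dots,b_\ell)$, and let $[y^k]$ extract the coefficient of $y^k$. We have shown that
$$L(f^m)\ge c\|{\bf b}\|_2^m-5[y^\ell]F^m+\sum_{i=0}^Ja_i[y^{mi}]F^m .\tag{5.2}$$
The right-hand side is a form of degree $m$ in ${\bf b}$ which does not involve $N$. We choose $a_J,a_{J-1},\dots,a_0$ so that it is positive definite.

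Let $V_i$ be the subspace on which $b_0=\dots=b_{i-1}=0$. On $V_{J+1}$ we have $[y^\ell]F^m=0$, because $m(J+1)>\ell$. So the sum of the first two terms in (5.2) is positive definite on $V_{J+1}$. On $V_i$ we have $[y^{mi}]F^m=b_i^m$, which is nonnegative and vanishes exactly on $V_{i+1}$. By compactness of the unit sphere, a form which is positive definite on $V_{i+1}$ becomes positive definite on $V_i$ when a large multiple of $[y^{mi}]F^m$ is added. Descending to $i=0$ determines the $a_i$ and proves that $\mathcal H_m$ is positive semi-definite.

Finally, let $k=\lfloor D/2\rfloor$ and define ${\bf x}$ by
$$f_{\bf x}(t)=\frac1k(1-t^k)(1+t+\dots+t^{k-1}).$$
Then $\|{\bf x}\|_1=2$ and $\|{\bf x}\|_\ell^\ell=2k^{1-\ell}$. Also $f_{\bf x}(1)=0$ and $f_{\bf x}'(1)=-k$. Since $mJ<\ell$, the terms containing the $a_i$ vanish on $f_{\bf x}^\ell$. Moreover $f_{\bf x}(t)^\ell\le k^\ell|t-1|^\ell Z(t)$ on $\mathbb R$. Therefore
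$$L(f_{\bf x}^\ell)\le\Big(\frac kM\Big)^\ell\left(\int_{\mathbb R}\frac{y^\ell\,dy}{(1+y^2)^{m\ell/2}}-5\right)\le(\pi-5)\Big(\frac kM\Big)^\ell .$$
Since $k/M\asymp1/\log N$, the proof is complete. ∎

**Corollary 5.2.** *The rate in Theorem 3.2 is optimal whenever $m\nmid\ell$. The rates in Theorem 4.1, for both norms, and in Corollary 4.2 are optimal for every even $m\ge4$. In particular $\delta_m(n)\asymp(\log n)^{-2}$.*

*Proof.* For the vector (5.1), Theorem 5.1 gives
$$\lambda_{\min}(\mathcal H_\ell)\le-cN^{\ell-1}(\log N)^{-\ell},$$
while Hölder's inequality gives $\lambda_{\max}(\mathcal H_\ell)\le(D+1)^{\ell-1}\|{\bf h}\|_\infty\le CN^{\ell-1}$. This proves the first claim.

Now take $\ell=2$, and let $H'$ be a positive semi-definite Hankel matrix generated by ${\bf h}'$. Then $\|H-H'\|_2\ge cN/\log^2N$, whereas $\|H\|_2\le CN$. Furthermore,
$$4\|{\bf h}-{\bf h}'\|_\infty\ge{\bf x}^\top(H'-H){\bf x}\ge c/\log^2N .$$
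Lastly, if $f_{\bf x}^2+\varepsilon(1+t^N)$ is a sum of $m$th powers, then applying $L$ shows that $\varepsilon\ge c/\log^2N$, while $\|f_{\bf x}^2\|_1\le4$. ∎

## 6 The Dependence on the Order

Together with the first inheritance property of [2], our results settle the rate for every fixed pair of even orders. There is no loss if $m\mid\ell$, and otherwise the worst relative loss is of exact order $(\log N)^{-\ell}$. Our estimates do not determine how the constants depend on the order.

**Conjecture.** For each even $m\ge4$, the limit of $\delta_m(n)\log^2n$ as $n\to\infty$ exists, and it lies between two absolute positive multiples of $m$.

The factor $m$ is suggested by a heuristic argument. Near $t=1$, polynomials of degree $d$ resolve distances of order $1/(d\log d)$, and taking an $m$th power narrows a peak by a further factor $\sqrt m$. Relative to the scale $1/N$ of the monomials, the squared width is then $m/\log^2d$. We have not proved the conjecture.

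## References

1. Chen, H., Li, G., Qi, L.: Further results on Cauchy tensors and Hankel tensors. arXiv:1501.06726
2. Ding, W., Qi, L., Wei, Y.: Inheritance properties and sum-of-squares decomposition of Hankel tensors: theory and algorithms. arXiv:1505.02528
3. Fang, K., Fawzi, H.: The sum-of-squares hierarchy on the sphere and applications in quantum information theory. Math. Program. 190, 331–360 (2021)
4. Freud, G., Giroux, A., Rahman, Q.I.: Sur l'approximation polynomiale avec poids $\exp(-|x|)$. Canad. J. Math. 30, 358–372 (1978)
5. Ghasemi, M., Marshall, M., Wagner, S.: Closure of the cone of sums of $2d$-powers in certain weighted $\ell_1$-seminorm topologies. arXiv:1109.0048
6. Hardy, G.H., Littlewood, J.E., Pólya, G.: Inequalities, 2nd edn. Cambridge University Press (1952)
7. Lasserre, J.B., Netzer, T.: SOS approximations of nonnegative polynomials via simple high degree perturbations. Math. Z. 256, 99–112 (2007)
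8. Lubinsky, D.S.: Jackson and Bernstein theorems for the weight $\exp(-|x|)$ on $\mathbb R$. Israel J. Math. 153, 193–219 (2006)
9. Qi, L.: Eigenvalues of a real supersymmetric tensor. J. Symbolic Comput. 40, 1302–1324 (2005)
10. Qi, L.: Hankel tensors: associated Hankel matrices and Vandermonde decomposition. Commun. Math. Sci. 13, 113–125 (2015)
11. Reznick, B.: Uniform denominators in Hilbert's seventeenth problem. Math. Z. 220, 75–97 (1995)
12. Reznick, B.: Blenders. arXiv:1008.4533
13. Wang, Q., Li, G., Qi, L., Xu, Y.: New classes of positive semi-definite Hankel tensors. arXiv:1411.2368
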